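# Random Distances and Random Starts Do Not Make Local Search Polynomial under General Time Window Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ibaraki et al. (2005) showed that one round of local search for vehicle routing with general (non-convex, piecewise linear) time window penalties takes polynomial time. We study the number of rounds. For one vehicle and every large number $n$ of customers, we construct service times and penalty functions of polynomial size and magnitude with the following property. For every distance matrix with entries in $[0,1]$, with travel times equal to distances, and for all but an exponentially small fraction of the initial routes, every sequence of improving Or-opt moves of bounded path length needs $2^{\Omega(\sqrt n)}$ moves to reach a local optimum. Thus random distances, a random start and an arbitrary pivot rule, even taken together, do not give a polynomial bound. Predicting the outcome of the search is PSPACE-hard in the same setting. The penalty functions are fixed before the distances are chosen and are not perturbed. The proof forces the search to measure the distances with exponential precision and then to cancel them.

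**Keywords:** general time window constraints, local search, pivot rules, PSPACE-hardness, smoothed analysis, vehicle routing problem.

## Introduction

In the *vehicle routing problem with general time windows* (VRPGTW), each customer has a piecewise linear penalty on the start time of its service, which may be non-convex and discontinuous. Ibaraki et al. (2005) computed the optimal start times for a route by dynamic programming. On this they built a local search (LS) and several multi-start algorithms. They bounded the time of one round of LS, but not the number of rounds.

In the worst case, many local search algorithms need exponentially many rounds (Johnson, Papadimitriou and Yannakakis 1988, Schäffer and Yannakakis 1991). The usual explanation of their practical speed is *smoothed analysis* (Spielman and Teng 2004): bad instances are destroyed by a little noise. For routing without time penalties this explanation is well established. Englert, Röglin and Vöcking (2014) proved a polynomial bound for 2-opt with perturbed locations. Giannakopoulos, Grosz and Melissourgos (2022) proved one for $k$-opt with fixed $k$ and perturbed distances. These bounds hold for every initial solution and every *pivot rule*, that is, every way of choosing among improving moves. Roughgarden (2019) raised the possibility that all natural local search problems behave in this way.

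The closest negative result is due to Michel and Scott (2023). They gave graphs on which, with random weights and a random initial cut, some executions of the 3-FLIP algorithm for Max-Cut take $2^{\Omega(\sqrt n)}$ steps. These executions rely on a pivot rule that makes carefully chosen moves, and the greedy rule avoids them. Michel and Scott asked whether a good pivot rule can always do so for 3-FLIP.

The main contribution of this paper is to show that, under general time windows, no pivot rule helps. We fix the service times and penalty functions first. The distances, which also serve as travel times, may then be any numbers in $[0,1]$. For example, they may be independent and uniform, or the distances between random points in a disc of diameter one. From almost every initial route, *every* execution of LS makes $2^{\Omega(\sqrt n)}$ moves. The executions can also be forced to carry out a prescribed polynomial-space computation. To our knowledge, no superpolynomial bound was known that holds for random distances, random starts and all pivot rules simultaneously.

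The randomness in this result covers the distances and travel times only. The penalty functions have polynomially many pieces and polynomially bounded values, but they are given exactly, and some of their values differ by exponentially small amounts. In this respect our model is more adversarial than that of Michel and Scott, and we do not settle their question on Max-Cut.

The difficulty is that a long execution must consist mostly of tiny improvements, while each move changes the total distance by an unknown and much larger amount. As in Michel and Scott (2023), we cancel these amounts by means of a frozen part of the solution. The new step is to force the search to set this part correctly. A time penalty with slope 10 magnifies the travel time of a path, so moves whose distances are known to some accuracy can measure other distances more accurately. Two pairs of moves measure each other in turn, and the errors decrease geometrically whatever the pivot rule does.

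We also use standard devices from the complexity theory of local search: consistency penalties, and a counter that pays for the steps of a computation (Papadimitriou, Schäffer and Yannakakis 1990, Schäffer and Yannakakis 1991). Exponential descents for unperturbed Boolean functions of small width are known as well (Kaznatcheev and Volgering 2026). We prove the version that we need.

Section 1 states the results. Section 2 represents Boolean functions by optimal start times, and Section 3 treats random initial routes. Section 4 constructs a long descent in the absence of distances, and Section 5 removes the effect of the distances. Section 6 gives a contrasting polynomial bound for two-valued penalties.

## 1 Problem

It suffices to consider one vehicle with no capacity constraint. There are customers $1,\dots,n$, a depot $0$, distances $d_{ij}$, travel times $t_{ij}$, service times $u_i$, and nonnegative, piecewise linear, lower semicontinuous penalty functions $p_i$.

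A *route* is a permutation $\sigma$ of the customers, with $\sigma(0)=\sigma(n+1)=0$. A *schedule* gives each position $h$ a start time $s_h$, where $s_0=u_0=0$ and

$$s_{h+1}\ge s_h+u_{\sigma(h)}+t_{\sigma(h),\sigma(h+1)},\qquad 0\le h\le n. \tag{1}$$

Waiting is allowed. With $d_{\rm sum}(\sigma)=\sum_{h=0}^n d_{\sigma(h),\sigma(h+1)}$, the objective is

$$cost(\sigma)=d_{\rm sum}(\sigma)+\min_{s}\sum_{h=1}^{n+1}p_{\sigma(h)}(s_h).$$

A *move* exchanges two adjacent nonempty paths of the route. One has at most $L$ customers and may be reversed, and the other has at most $L'$ customers. This is the intra-route (Or-opt) neighborhood of Ibaraki et al. (2005), who use $L=3$ and $L'=30$. We fix any constant $L\ge1$ and allow any $L'\ge 1$. The other neighborhoods of their LS are empty when there is one vehicle.

A *descent* is a sequence of moves, each of which strictly decreases the cost. It is *complete* if it ends at a locally optimal route. Every execution of LS is a complete descent.

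We call the service times and penalty functions the *time data*. They are *polynomially bounded* if:

- service times and breakpoints are integers in $[0,n^{O(1)}]$;
- the penalty functions have $n^{O(1)}$ pieces, with slopes and values in $[0,n^{O(1)}]$;
- all coefficients are rational numbers with $n^{O(1)}$ bits.

**Theorem 1.1** There is a constant $c$, depending only on $L$, for which the following holds. Let $G:\{0,1\}^k\to\{0,1\}^k$ be a circuit with $g\ge k$ gates of fan-in at most two, and let $n\ge c\,g(k+\log g)$. In time polynomial in $n$, one can construct polynomially bounded time data for $n$ customers, and designate $k$ pairs of customers, with the following properties.

(a) There is a set $\mathcal S$ of at least $(1-e^{-n/7200})\,n!$ routes such that, whenever $t_{ij}=d_{ij}\in[0,1]$ for all $i,j$, every complete descent from a route in $\mathcal S$ has at least $2^k$ moves. In its last route, the visiting orders of the designated pairs give the bits of the iterate $G^{2^k}(0)$.

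(b) For any $d$ and $t$ with entries in $[0,1]$, not necessarily equal, the same conclusions hold for some initial route that depends on $d$.

**Corollary 1.2** For every sufficiently large $n$ there are polynomially bounded time data with the following property. Let $t=d$ have any distribution on matrices with entries in $[0,1]$, and let the initial route be uniformly random. With probability $1-e^{-\Omega(n)}$, every complete descent has $2^{\Omega(\sqrt n)}$ moves.

**Proof:** Let $G$ be the identity, with $g=k$, and take $k$ as large as Theorem 1.1 permits. □

**Corollary 1.3** Fix polynomial-time samplable distributions of rational matrices $t=d$ with entries in $[0,1]$, one for each $n$. Consider a randomized polynomial-time algorithm that receives time data, a sampled matrix and a uniformly random route. Suppose that, for all time data constructed in Theorem 1.1, it outputs the last route of some complete descent from the given route with probability at least $3/4$. Then PSPACE $=$ BPP.

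**Proof:** Given a polynomial-space machine and its input, let $G$ compute the successor of a configuration. Encode the initial configuration as $0$, and let halting configurations be fixed points. Then $G^{2^k}(0)$ determines acceptance. For large $n$, Theorem 1.1(a) yields this value with probability at least $2/3$. □

## 2 Optimal start times and Boolean functions

### 2.1 Table systems and routes

A *table system* has a set $Z$ of $N$ Boolean variables, partitioned into nonempty groups that form the nodes of a rooted tree. We order $Z$ by listing the groups in preorder. The *scope* $X_v$ of a variable $v$ is the ordered list of the variables in the group of $v$ and in the ancestors of that group. Each $v$ has two tables

$$F_v:\{0,1\}^{X_v}\to[-M,M],\qquad \lambda_v:\{0,1\}^{X_v}\to\{0,10,20\},$$

where $M$ is an integer. Let $\omega=\max_v|X_v|$.

We use two properties of the preorder. If $v,v'$ are consecutive, then $X_v\cap X_{v'}$ is a prefix of both lists. Also, the variables whose scopes contain a given variable are consecutive.

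Let $n\ge40N$ and $\ell=n-4N$. Customers $1,\dots,\ell$ are *fillers*. The other customers, in increasing order, are named $A_v,B_v,B'_v,C_v$ for the successive variables $v$. For $z\in\{0,1\}^Z$, the route $\sigma_z$ visits $1,\dots,\ell$ and then, for each $v$, the path

$$A_v,B_v,B'_v,C_v\ \text{ if } z_v=0,\qquad A_v,B'_v,B_v,C_v\ \text{ if } z_v=1.$$

Let $D_v(b)$ and $T_v(b)$ be the distance and the travel time of this path when $z_v=b$. Both lie in $[0,3]$. Note that $\sigma_0$ is the identity permutation.

We divide the routes into three classes:

1. the routes $\sigma_z$;
2. the other routes with $\sigma(h)=h$ for all $h>\ell$;
3. all remaining routes.

Let $\pi(i)=\ell+1-i$ for $i\le\ell$ and $\pi(i)=i$ otherwise, and define

$$\Psi_2(\sigma)=\sum_{h=1}^n(\sigma(h)-h)^2,\qquad \Psi_3(\sigma)=\sum_{h=1}^n(\pi(\sigma(h))-h)^2.$$

### 2.2 The penalty functions

**Lemma 2.1** For every table system there are time data such that the following hold for all $d,t$ with entries in $[0,1]$.

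(a) Every route of a lower class is cheaper than every route of a higher class.

(b) On class $j\in\{2,3\}$, we have $cost(\sigma)=c_j+d_{\rm sum}(\sigma)+(n+2)\Psi_j(\sigma)$ for a constant $c_j$.

(c) For a constant $c_1$ that does not depend on $z$,

$$cost(\sigma_z)=c_1+\sum_{v\in Z}\bigl(D_v(z_v)+F_v(z)+\lambda_v(z)\,T_v(z_v)\bigr). \tag{2}$$

If $\omega=O(\log n)$, $M=n^{O(1)}$, and the table entries are rationals with $n^{O(1)}$ bits, then the time data are polynomially bounded and can be computed in polynomial time.

**Proof:** All customers have the same service time $S$, and $p_0=0$. For each customer $i$ and position $h\in\{1,\dots,n\}$ we specify disjoint closed subintervals of $[0,S-1]$, called *windows*. Each window carries a nonnegative linear *charge*. We let $p_i(hS+o)$ be the charge at $o$ if $o$ lies in a window of $(i,h)$. Everywhere else $p_i$ equals a large constant $P$.

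Suppose that a schedule uses only windows. Consecutive start times differ by at least $S$, so $s_h=hS+o_h$, where the *offset* $o_h$ lies in a window of $(\sigma(h),h)$. The constraints (1) reduce to

$$o_{h+1}\ge o_h+t_{\sigma(h),\sigma(h+1)},\qquad 1\le h<n.$$

The windows come in three *modes*.

*Windows of mode 1.* Filler $i$ has the window $[2i,2i+1]$ at position $i$, with charge zero.

For a binary string $x$ of length at most $\omega$, put ${\rm val}(x)=\sum_i x_i3^{\omega-i}$. For consecutive variables $v,v'$, let $\kappa=|X_v\cap X_{v'}|$ and $\rho=(3^{\omega-\kappa}-1)/2$. Let ${\rm pre}(x)$ be the contribution of the first $\kappa$ bits to ${\rm val}(x)$, so that $0\le{\rm val}(x)-{\rm pre}(x)\le \rho$. Set $O_v=2\ell+2$ for the first variable and $O_{v'}=O_v+8\rho+4$ thereafter. For $x\in\{0,1\}^{X_v}$, the window with *label* $x$ is

$$I_v(x)=[\,O_v+8\,{\rm val}(x),\ O_v+8\,{\rm val}(x)+3\,].$$

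Distinct values of ${\rm pre}$ differ by at least $2\rho+1$. Hence:

(i) if ${\rm pre}(x')={\rm pre}(x)$, then $\min I_{v'}(x')\ge\max I_v(x)+1$;

(ii) if ${\rm pre}(x')<{\rm pre}(x)$, then $\max I_{v'}(x')\le\min I_v(x)-1$.

Consider the four positions belonging to $v$. Customer $A_v$ has all windows $I_v(x)$ at the first position, $C_v$ has them at the fourth, and $B'_v$ has them at the second and third. Customer $B_v$ has those with $x_v=0$ at the second position and those with $x_v=1$ at the third. Thus only routes of class 1 can be scheduled entirely in mode 1.

*Charges of mode 1.* Customer $C_v$ is charged $F_v(x)+\lambda_v(x)(o-\min I_v(x))$ at $o\in I_v(x)$. Let $x^A_v$ and $x^C_v$ be the labels used by $A_v$ and $C_v$, and put $K=N(2M+60)+1$. We also charge

$$K\bigl({\rm val}(x^C_v)-{\rm val}(x^A_v)\bigr)\quad\text{and}\quad K\bigl({\rm pre}(x^A_{v'})-{\rm pre}(x^C_v)\bigr) \tag{3}$$

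for each $v$ and each consecutive pair $v,v'$, respectively. Each expression is a sum of two terms that depend on one customer each, so it can be included in their charges. Adding a constant to all mode 1 charges of a customer makes them nonnegative.

Since offsets are nondecreasing and (ii) holds, every expression in (3) is a nonnegative multiple of $K$. They all vanish exactly when all labels are restrictions of one assignment to $Z$. On the route $\sigma_z$, the windows of the customers $B_v$ force this assignment to be $z$.

Such a schedule exists. Start each $A_v$ at the left end of $I_v(z)$, and serve the next three customers without waiting. They stay in the window because $T_v(z_v)\le3$, and (i) allows the next path to start on time. This schedule pays $\sum_v(F_v(z)+\lambda_v(z)T_v(z_v))$ plus a constant. Since $\lambda_v\ge0$, no schedule with the same labels pays less. By the choice of $K$, every schedule with other labels pays more.

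*Modes 2 and 3.* Choose an integer $W\ge2n+2$ such that all mode 1 windows lie in $[0,W-1]$, and put $S=3W$. In mode $j\in\{2,3\}$, the window of $(i,h)$ is $[(j-1)W+2h,\ (j-1)W+2h+1]$.

In mode 2 this window exists only if $i,h\le\ell$ or $i=h$, and its charge is $(n+2)(i-h)^2$. In mode 3 it always exists, and its charge is $(n+2)(\pi(i)-h)^2$. The left endpoints satisfy the offset constraints. Therefore the smallest mode in which a whole route can be scheduled is its class.

*Separating the modes.* Let $R$ be an integer greater than $n+1$ plus $n$ times the largest charge so far. To windows of mode $j$, add $(9-2j)R$ at position 1 and $3jR$ at position $n$.

The mode cannot decrease along a schedule. A schedule that begins in mode $j$ and ends in mode $j'$ pays $(9+j+3(j'-j))R$ through these additions. All other charges and the distance sum to less than $R$. A schedule entirely in mode 3 thus costs less than $13R$, while any schedule that changes mode costs at least $13R$.

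Put $P=13R$. Then an optimal schedule uses only windows, all in the mode equal to the class of the route. This proves (a)–(c). The functions $p_i$ are lower semicontinuous because the windows are closed and their charges are below $P$. The numbers of pieces and all magnitudes are polynomial in $n$, $M$ and $3^\omega$. □

## 3 Local search from a random route

Classes 2 and 3 lead almost every route to $\sigma_0$. Let

$$\mathcal S=\{\sigma\mid \Psi_3(\sigma)\le n^3/5\}.$$

A *flip* changes one Boolean variable.

**Lemma 3.1** Use the time data of Lemma 2.1, let $d,t$ have entries in $[0,1]$, and let $n>75L$.

(a) The moves between routes of class 1 are exactly the flips.

(b) Every complete descent from a route in $\mathcal S$ enters class 1 at $\sigma_0$ and remains in class 1.

(c) A uniformly random route lies in $\mathcal S$ with probability at least $1-e^{-n/7200}$.

**Proof:** For two routes, form the graph whose edges are the pairs of customers that the routes order differently. If the routes differ by one move, this graph has a single nontrivial component, because it contains all pairs between the two exchanged paths.

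(a) For $\sigma_z$ and $\sigma_{z'}$, the graph is the matching of the pairs $\{B_v,B'_v\}$ with $z_v\ne z'_v$. A move can therefore change only one variable. Conversely, a flip exchanges two adjacent customers and is a move.

(b) Let $\sigma$ belong to class 3. The sequence $\pi(\sigma(h))$ is not increasing, since $\pi$ belongs to class 2. Exchanging an adjacent pair that is out of order decreases $\Psi_3$. As $0\le d_{\rm sum}\le n+1$, Lemma 2.1 shows that this move is improving. The same argument with $\Psi_2$ and two adjacent fillers applies to class 2. Hence every locally optimal route belongs to class 1, and the class never increases during a descent.

Within class 3, an improving move cannot increase the integer $\Psi_3$. So $\Psi_3\le n^3/5$ as long as the descent stays in class 3. On the other hand, $\ell\ge0.9n$ gives

$$\Psi_3(\sigma_z)\ge\sum_{h=1}^{\ell}(\ell+1-2h)^2=\frac{\ell^3-\ell}{3}\ge0.24\,n^3.$$

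A move displaces at most $L$ customers arbitrarily and the others by at most $L$ positions. It therefore changes $\Psi_3$ by at most $Ln^2+2Ln^2<0.04\,n^3$. It follows that the descent starts outside class 1 and enters it from class 2.

The graph of the entering move contains a pair of fillers, but no pair consisting of a filler and a non-filler. Having one nontrivial component, it contains no pair $\{B_v,B'_v\}$. Thus the move ends at $\sigma_0$.

(c) The mean of $\Psi_3$ is $(n^3-n)/6$, and a transposition changes $\Psi_3$ by at most $2n^2$. Revealing $\sigma(1),\sigma(2),\dots$ therefore gives a martingale with increments bounded by $2n^2$. Azuma's inequality bounds the probability of $\Psi_3>n^3/5$ by

$$\exp\bigl(-(n^3/30)^2/(8n^5)\bigr)=e^{-n/7200}.\qquad\square$$

## 4 A long descent on Boolean variables

### 4.1 A cyclic code

We use a simple snake-in-the-box code (see Kautz 1958). For $m\ge2$, let $\xi_0=0,\xi_1,\dots,\xi_{2^m-1}$ be a cyclic Gray code on $m$ bits. Define words on $2m$ bits by

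$$w_{2q}=(\xi_q,\xi_q),\qquad w_{2q+1}=(\xi_{q+1},\xi_q),$$

with cyclic indices. Distinct words whose indices have equal parity differ in both halves. The words $w_{2q'}$ and $w_{2q+1}$ agree in one half only if $q'\in\{q,q+1\}$. Hence two words differ by one flip exactly when their indices are cyclically consecutive.

### 4.2 Simulating a circuit

**Lemma 4.1** From $G$ one can construct in polynomial time an integer-valued function $f$ of $O(g)$ Boolean variables and an assignment $z^*$ with the following properties.

(a) The variables consist of a *hub* of size $O(1+\log g)$ and *cells* of size two. The function $f$ is a sum of tables, each depending on the hub and one cell. The maximum absolute values of these tables sum to at most an integer $\Lambda$ with $\log \Lambda=O(k+\log g)$.

(b) At every assignment reachable from $z^*$ by $f$-decreasing flips, every flip changes $f$.

(c) Every maximal sequence of $f$-decreasing flips from $z^*$ has length at least $2^k$ and leaves $G^{2^k}(0)$ in $k$ designated variables.

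**Proof:** We use a program with $k$-bit registers $x,x',y,y'$, $O(g)$ work bits, and two accumulator bits. An instruction either loads a non-accumulator bit into an accumulator, or stores a Boolean function of the two accumulators into a non-accumulator bit. The bit written is the *target*. The value to be written does not depend on the target, and three instructions evaluate one gate.

The program is a cycle of $Q=2^m=O(g)$ instructions, numbered from 0, in two parts.

**Copy part:** an idle instruction, then $x:=x'$ and $y:=y'$.

**Compute part:** an idle instruction, then $x':=x+1\bmod 2^k$ and $y':=G(y)$, then idle instructions as padding.

An idle instruction stores 0 in a spare bit.

Each program bit is represented by two variables, its *copies*, and is read from the first copy. The hub consists of the copies of the accumulators and a *program counter* $pc\in\{0,\dots,2Q-1\}$, encoded by $w_{pc}$. The copies of each other bit form a cell. The value $pc=2q$ means that instruction $q$ is being executed, and $pc=2q+1$ means that it is being checked.

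A *violation* is either of the following:

- a bit with unequal copies, other than the target of an instruction being executed;
- a wrong value of the target of an instruction being checked.

During execution, let $\Delta\in\{0,1,2\}$ be the number of copies of the target that differ from the value to be written. During checking, let $\Delta=0$. Let $\chi$ be the integer in $x'$ during the copy part, and the integer in $x$ during the compute part. The register defining $\chi$ never contains the current target. With $H=6Q$, put

$$f=2^{k+1}H\cdot(\text{number of violations})-H\chi-3\,pc+\Delta.$$

If the counter bits do not form a code word, put $f=2^{k+1}H$ and regard this as a violation. Property (a) is immediate.

In $z^*$, all program bits are zero and the first instruction of the compute part is being executed. Assignments without violations have $f\le2$, and all others have $f\ge2^kH$. So no violation is ever created. We examine the remaining flips, by induction along the descent.

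During execution, the only copies that can be flipped are those of the target. A flip toward the required value changes $f$ by $-1$, and the opposite flip by $+1$. The counter can advance only when both copies are correct, and this changes $f$ by $-3$.

During checking, no copy can be flipped. Moving the counter back changes $f$ by $+3$.

It remains to consider the transition from checking one instruction to executing the next, and its reverse.

- Inside a part, $\chi$ does not change. The forward transition changes $f$ by at most $-3+2$. The reverse transition, when it creates no violation, changes $f$ by at least $3-2$.
- From the copy part to the compute part, we have $x=x'$, and this remains true while the idle instruction is executed. It also holds in $z^*$. The same estimates apply.
- From the compute part to the copy part with $x<2^k-1$, we have $x'=x+1$, again throughout the idle instruction. The forward transition changes $f$ by at most $-H+3(2Q-1)+2=-1$. The reverse transition changes it by at least $1$.
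- At the end of the compute part with $x=2^k-1$, we have $x'=0$, and the forward transition increases $f$.

No flip leaves $f$ unchanged. The descent follows the program and stops only in the last case. By then the compute part has been executed $2^k$ times, and $y'=G^{2^k}(0)$. □

## 5 Cancelling the distances

The tables of $f/\Lambda$ are small enough for Lemma 2.1, but their differences may be far smaller than $D_v(1)-D_v(0)$. We now make the search estimate these distances and subtract the estimates from the cost.

### 5.1 Variables and estimates

Add two pairs of variables, called *comparators*. Let $U$ consist of these four variables and the variables of $f$. Put $\varepsilon_i=2(3/4)^i$, and let $I$ be the least integer with $\varepsilon_I\le1/(4\Lambda)$.

There are *stages* $i=0,\dots,I-1$. Each stage contains one *measurement* of every pair $(v,b)\in U\times\{0,1\}$. Number the measurements $j=1,\dots,J$ in order of stage, where $J=2|U|I$. Measurement $j$ has:

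- its pair $(v_j,b_j)$;
- the accuracy $\eta_j=\varepsilon_i$ of its stage;
- a comparator, written $(\gamma^+,\gamma^-)$, that does not contain $v_j$;
- a *record* $(r_j^+,r_j^-)$ of two new variables;
- a *pattern*, which assigns $b_j$ to $v_j$ and zero to the rest of $U$.

Pattern $J+1$ assigns $z^*$ to the variables of $f$ and zero to the comparators.

Define the estimates and their errors by

$$\theta_{v,b}=1+\sum_{j:\,(v_j,b_j)=(v,b)}\frac{\eta_j}{4}\,(r_j^+-r_j^-),\qquad e_{v,b}=D_v(b)-\theta_{v,b}.$$

Always $|\theta_{v,b}|\le3$. When all records are zero, $|e_{v,b}|\le\varepsilon_0$.

Finally, add a *clock* $\tau\in\{0,\dots,4J+2\}$. It is encoded by $w_\tau$, using the shortest code of Section 4.1 with more than $4J+3$ words. One flip can then change $\tau$ only by $\pm1$. Each measurement occupies four successive clock values, called Prepare, Check, Compare and Write. The last three values are Prepare and Check for pattern $J+1$, and Run.

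### 5.2 Requirements and costs

The clock bits are required to encode one of these values. Record $j$ is required to be $(0,0)$ before its Write value, and to satisfy $r_j^++r_j^-=1$ after it. Each clock value has further requirements and an additional cost $E_\tau$, as follows.

**Prepare** There is no further requirement. The cost $E_\tau$ is 5 times the number of variables of $U$ that differ from pattern $j$.

**Check** All variables of $U$ must agree with pattern $j$, and $E_\tau=0$.

**Compare** All variables of $U\setminus\{\gamma^+,\gamma^-\}$ must agree with pattern $j$, and $\gamma^++\gamma^-\le1$ must hold. With $v=v_j$ and $b=b_j$,

$$E_\tau=10(1-\gamma^++\gamma^-)\,T_v(z_v)+10(\gamma^+-\gamma^-)\,\theta_{v,b}-3\eta_j(\gamma^++\gamma^-). \tag{4}$$

**Write** All variables of $U\setminus\{\gamma^+,\gamma^-\}$ must agree with pattern $j$. Also $\gamma^++\gamma^-=1$, $r_j^+\le\gamma^+$ and $r_j^-\le\gamma^-$ must hold. The cost is $E_\tau=5(1-r_j^+-r_j^-)$.

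**Run** Both comparators must be zero, and $E_\tau=f/\Lambda$.

Let $\nu(z)$ count the violated requirements, where each variable that must agree with a pattern is counted separately. We want the cost

$$cost(\sigma_z)=c_1+\Bigl[\sum_{v\notin U}D_v(z_v)+\sum_{v\in U}e_{v,z_v}+E_\tau\Bigr]-K_1\tau+K_2\,\nu(z). \tag{5}$$

If the clock bits are invalid, we read $\tau$ and $E_\tau$ as zero and $\nu$ as one.

For all assignments and all $d,t$ with entries in $[0,1]$, the bracket is bounded in absolute value by an integer $M_0=O(N)$, where $N$ is the total number of variables. Put $K_1=2M_0+1$ and $K_2=(4J+3)K_1$. Then every assignment with $\nu>0$ costs more than every assignment with $\nu=0$. Among assignments with $\nu=0$, a later clock value is always cheaper.

The cost (5) has the form (2). Let the root group contain the clock bits, both comparators and the hub of $f$. Let the cells be its children, and let record $j$ be a child of the group containing $v_j$. The first term of (4) defines $\lambda_v$, which is zero unless the clock is at a Compare value for $v$.

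Expand the estimates into their summands. Every term of (5) that involves neither $D$ nor $T$ then has all its arguments in one scope, so it can be placed in a table $F_v$. None of these tables depends on $d$ or $t$. We have

$$N=O(g(k+\log g)),\qquad\omega=O(\log N),\qquad M=N^{O(1)},$$

and the entries have polynomially many bits. Lemma 2.1 therefore gives polynomially bounded time data.

### 5.3 Analysis

**Lemma 5.1** Let $t=d$ have entries in $[0,1]$. Every maximal sequence of improving flips from $z=0$ reaches Run. At that moment $\nu=0$, the variables of $f$ equal $z^*$, and $|e_{v,b}|\le\varepsilon_I$ for all $v\in U$ and $b\in\{0,1\}$.

**Proof:** At $z=0$ we have $\tau=\nu=0$. Hence $\nu$ remains zero and the clock never moves back. Advancing the clock is improving exactly when the requirements of the next value hold. Record $j$ can change only at its Write value.

Suppose that measurement $j$ begins with all errors at most $\eta=\eta_j$ in absolute value. Write $e=e_{v_j,b_j}$. We show that the measurement must finish, and that it leaves $|e|\le3\eta/4$ and all other errors unchanged.

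At Prepare, flipping a variable of $U$ changes $E_\tau$ by $\pm5$, and the other terms by at most $2\varepsilon_0=4$. The improving flips in $U$ are thus exactly those toward the pattern. The clock can advance only when the pattern is reached. At Check, the only improving flip advances the clock.

Compare is therefore entered with $\gamma^+=\gamma^-=0$ and $z_{v_j}=b_j$. Since $t=d$, expression (4) equals

$$10D_{v_j}(b_j)-10(\gamma^+-\gamma^-)\,e-3\eta(\gamma^++\gamma^-).$$

The clock cannot advance yet, and the only possible improving flips are those of $\gamma^+$ and $\gamma^-$. They change the cost by

$$\Delta^+=-10e-3\eta+\zeta^+,\qquad \Delta^-=10e-3\eta+\zeta^-,$$

respectively, where $\zeta^\pm=e_{\gamma^\pm,1}-e_{\gamma^\pm,0}\in[-2\eta,2\eta]$.

If $e\ge0$, then $\Delta^+\le-\eta$. If $e\le0$, then $\Delta^-\le-\eta$. So the search cannot stop here. Both flips may be improving, but either choice gives correct information:

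$$\Delta^+<0\ \Rightarrow\ e>-\eta/2,\qquad \Delta^-<0\ \Rightarrow\ e<\eta/2. \tag{6}$$

After one of these flips, undoing it increases the cost, and making the other violates a requirement. The next flip must advance the clock.

At Write, the comparator cannot change. Suppose that $\gamma^+=1$; the other case is symmetric. Flipping $r_j^+$ to one changes the cost by at most $-5+3+\eta/4<0$, and it is the only improving flip. It increases $\theta_{v_j,b_j}$ by $\eta/4$. By (6), the new error lies in $(-3\eta/4,\,3\eta/4]$. The only improving flip then advances the clock, which completes the measurement.

By induction, all errors are at most $\varepsilon_{i+1}$ in absolute value after stage $i$. The last Prepare and Check values establish pattern $J+1$, and the clock then advances to Run. □

**Proof of Theorem 1.1:** Use the time data constructed above, and designate the pairs $\{B_v,B'_v\}$ for the variables in Lemma 4.1(c). A sufficiently large $c$ ensures $n\ge40N$ and $n>75L$.

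(a) By Lemma 3.1, the set $\mathcal S$ has the required size, and every complete descent from $\mathcal S$ reaches $\sigma_0$ and continues by flips. By Lemma 5.1, it reaches Run with the variables of $f$ equal to $z^*$.

From then on, only variables of $f$ can change. By (5), a flip that changes $f$ by $\Delta f$ changes the cost by $\Delta f/\Lambda$, up to an error of at most $2\varepsilon_I\le1/(2\Lambda)$. By Lemma 4.1(b), $\Delta f$ is a nonzero integer. The flip is therefore improving exactly when it decreases $f$, and Lemma 4.1(c) gives the claim.

(b) Set the records in order of $j$, choosing $(1,0)$ if the current error $e_{v_j,b_j}$ is nonnegative and $(0,1)$ otherwise. This uses only $d$ and leaves all errors at most $\varepsilon_I$ in absolute value. Start from the route with these records, pattern $J+1$ and the clock at Run. At Run all $\lambda_v$ vanish, so the preceding paragraph applies for every $t$ with entries in $[0,1]$. □

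## 6 Two-valued penalties

For comparison, consider penalties that are zero inside the windows and equal to a common constant outside, as in formula (7) of Ibaraki et al. (2005). A large constant represents hard time windows. Here the standard argument of Englert, Röglin and Vöcking (2014) and Giannakopoulos, Grosz and Melissourgos (2022) still applies.

**Proposition 6.1** Suppose that all penalties take values in $\{0,\alpha\}$. Let the $d_{ij}$ be independent, with densities at most $\phi$ on $[0,1]$. The travel times may depend on $d$ in any way. Then the expected length of the longest descent is $O(\phi\,n^{L+8}\log n)$.

**Proof:** All values $\alpha>n+1$ order the routes in the same way. We may thus assume $\alpha\le n+2$, so that all costs are $O(n^2)$.

The change in distance caused by a move is determined by the path of at most $L$ customers, its orientation, and its old and new neighbors. It is therefore one of $O(n^{L+4})$ nonzero integer linear forms in $d$. The change in penalty is one of $O(n)$ multiples of $\alpha$. By a union bound, the probability that some move improves the cost by an amount in $(0,\varepsilon]$ is $O(\phi\varepsilon n^{L+5})$.

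A descent with $q$ moves contains an improvement of $O(n^2/q)$. Such a descent exists with probability $O(\phi n^{L+7}/q)$. Summing over $q\le n!$ proves the bound. □

## 7 Conclusion

We showed that general time windows can change the convergence of local search as well as the time needed to evaluate a move. With independent uniform distances that also serve as travel times, two-valued penalties give polynomially many moves in expectation. Suitable general penalties force $2^{\Omega(\sqrt n)}$ moves for every pivot rule and almost every initial route. A multi-start algorithm that runs LS to completion from a uniformly random route inherits this bound in its first call.

The result concerns exact descent. A search that ignores improvements below an inverse polynomial tolerance stops after polynomially many moves on these instances. Nor do we show that finding some local optimum by other means is hard, since (2) can be minimized by dynamic programming on its tree. It remains open whether a similar lower bound holds for convex penalties, or when the penalty functions are perturbed as well.
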